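# Concentration of the storage capacity of deep perceptron networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We investigate how many randomly labelled points in $\mathbb R^d$ a network can classify with a prescribed error. The input connections of the network are dense and have unconstrained weights, while its depth and activation functions are arbitrary. The points come from a mixture of boundedly many well-conditioned log-concave distributions with bounded means, and the labels have Lipschitz log-odds with bounded mean. When the median $m^*$ of the number of classifiable points is finite, we prove that a relative deviation $\varepsilon\le1$ from it has probability at most $C\exp(-c\varepsilon^2d/\ln^2(em^*/d))$, and that the transition is sharp whenever $m^*=e^{o(d)}$. For exact classification by a fixed number of piecewise polynomial units, this gives Gaussian tails on the scale $\sqrt d$, the scale found by Cover for a single perceptron. At any fixed relative distance below their capacity, such networks compute a whole Hamming ball of linear radius around a random classifier. Above it, they misclassify a positive fraction of the data. The results follow from a concentration theorem for hereditary properties of data sets that are invariant under invertible linear maps.

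*Keywords:* Approximation by deep networks; Random classifiers; Storage capacity; Critical window; Concentration of measure; Poisson chaos

## 1. Introduction

A network with a given architecture can compute a random classifier on a small set of data, but typically not on a large one. For a single perceptron, the passage between these regimes is known exactly. For points in general position in $\mathbb R^d$ with unbiased labels, it takes place at $2d$ points, in a window of width of order $\sqrt d$, and it has Gaussian tails (Cover, 1965). Since the work of Gardner (1988), the location of this transition, called the *storage capacity*, has served for comparison of architectures. For multilayer networks it has mostly been studied by the replica method (Monasson & Zecchina, 1995; Zavatone-Veth & Pehlevan, 2021) or bounded from one side (Stojnic, 2023).

Kůrková and Sanguineti (2023) asked when approximation of random classifiers by deep networks behaves almost deterministically. They combined the method of bounded differences with growth functions to locate the errors of networks that are small compared with the data. Bounded differences determine the number of errors on $m$ points only up to order $\sqrt m$. So they do not show whether a network stops computing the classifier at a predictable size of the domain.

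Rigorous results on such transitions have used special structure. Convexity gives precise answers for linear classifiers and convex cones (Amelunxen, Lotz, McCoy, & Tropp, 2014; Candès & Sur, 2020). Sharp thresholds are known for single perceptrons with binary weights (Nakajima & Sun, 2023; Talagrand, 1999; Xu, 2021), and the window is known in the symmetric case (Sah & Sawhney, 2023). The free energy of a single spherical perceptron with a general bounded continuous potential was determined recently (OpenAI, 2026). Altschuler (2023) proved concentration for a wide class of nonconvex feasibility problems, but for the margin rather than the number of points, and with a logarithmic gain. General criteria for sharp thresholds (Bradonjić & Perkins, 2013; Friedgut, 1999) do not give windows of polynomially small relative width.

In this paper, we bound the window and the tails of the transition without using the internal structure of the network. We only use the fact that dense, unconstrained input weights can absorb a linear change of coordinates. For a class of smooth data distributions that need not have any symmetry, we prove that the relative width of the window is $O(\sqrt{\ln(em^*/d)/d})$, where $m^*<\infty$ is the median capacity. For networks with a fixed number of piecewise polynomial units, we obtain Gaussian tails on Cover's scale $\sqrt d$. These tails imply that for such networks, exact classification and classification with a vanishing fraction of errors have asymptotically the same capacity.

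The idea that symmetry narrows a threshold is due to Friedgut and Kalai (1996) and Bourgain and Kalai (1997). Their groups preserve the underlying probability, while the general linear group does not. Our main observation is that this failure can be exploited. Invariance turns a displacement of a few points into a small change of the distribution of all the others, and monotonicity bounds the effect of this change by the effect of adding points.

The paper is organized as follows. Section 2 introduces notation and the networks. Section 3 describes the probabilistic model and states the general theorem, which is applied to networks in Section 4. Section 5 contains the proofs, and Section 6 discusses limitations.

## 2. Preliminaries

### 2.1. Classifiers on finite domains

A *data set* is a finite multiset $\omega$ of elements $z=(x,y)$ of $Z:=\mathbb R^d\times\{-1,1\}$. We write $\omega+\omega'$ for the union of multisets. A data set $\{(x_i,y_i)\}_{i=1}^m$ with distinct points represents the *classifier* $f(x_i)=y_i$ on the domain $X_m=\{x_1,\dots,x_m\}$. For a set $\mathcal M$ of real-valued functions on $\mathbb R^d$ and $\iota=1,2$, the *approximation error* is

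$$\|f-\mathcal M\|_\iota:=\inf_{h\in\mathcal M}\Big(\sum_{i=1}^m|y_i-h(x_i)|^\iota\Big)^{1/\iota}.$$

The same formula is used when points are repeated.

A *property* is a family $\mathcal P$ of data sets containing the empty one. It is *hereditary* if it is closed under deletion of elements. It is *invariant* if it is preserved by the maps $g(x,y):=(gx,y)$ for all invertible $d\times d$ matrices $g$. All properties are assumed to be universally measurable on each $Z^m$. This holds for properties defined by bounds on errors of networks with Borel activations, as these are analytic sets.

We write $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. For a nonnegative random variable $Y$, we set $\operatorname{Ent}Y:=E(Y\ln Y)-EY\ln EY$.

### 2.2. Deep perceptron networks

A *perceptron network* is a directed acyclic graph whose units apply activation functions to affine functions of their inputs. We say that it has *dense input* when each unit connected to the network input $x$ receives it as $v\cdot x$, with $v$ ranging freely over $\mathbb R^d$. This includes all networks with a fully connected first layer and no other connections to the input, whatever their later layers are. Replacing each $v$ by $A^{\top}v$ shows that the set $\mathcal M$ of input–output functions satisfies

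$$h\in\mathcal M,\ A\in\mathbb R^{d\times d}\quad\Longrightarrow\quad h(A\,\cdot)\in\mathcal M.\tag{1}$$

We call a set $\mathcal M$ *admissible* if it satisfies (1) and one of its members takes both values $-1$ and $1$.

**Proposition 2.1.** *Let $\mathcal M$ be admissible, $r\ge0$, and $\iota\in\{1,2\}$. The property $\|f-\mathcal M\|_\iota\le r$ is hereditary and invariant, and it holds for all data sets with linearly independent points.*

**Proof.** Deleting a point does not increase the error, and invariance follows from (1). Let $h\in\mathcal M$ satisfy $h(p_y)=y$ for $y=\pm1$. For linearly independent points, there is a matrix $A$ with $Ax_i=p_{y_i}$ for all $i$. Then $h(A\,\cdot)$ has error zero. □

## 3. Probabilistic bounds for invariant properties

### 3.1. Probabilistic model of data

Let $\kappa\ge1$. We call a probability $\mu$ on $Z$ *$\kappa$-regular* if the following two conditions hold.

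- The distribution of $x$ is a mixture $\nu=\sum_j\alpha_j\nu_j$ with all $\alpha_j\ge1/\kappa$. Each $\nu_j$ has mean of norm at most $\kappa$ and density $e^{-V_j}$, where $V_j\in C^2$ and $\kappa^{-1}I\preceq\nabla^2V_j\preceq\kappa I$.
- Given $x$, the label $y$ has probability $\pi_y(x)=1/(1+e^{-y\theta(x)})$, where $\theta\in C^1$, $|\nabla\theta|\le\kappa$, and $|\int\theta\,d\nu_j|\le\kappa$ for all $j$.

Standard Gaussian points with unbiased labels are $1$-regular. The model also covers biased labels, logistic models with bounded signal, and two standard Gaussian classes with bounded means.

Let $z_1,z_2,\dots$ be independent with distribution $\mu$. Given the domain $X_m$, the classifier $f$ is chosen according to a product probability whose factors may differ, as in the model of relevance of Kůrková and Sanguineti (2023).

Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change between occurrences.

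### 3.2. Concentration of thresholds

For a hereditary property $\mathcal P$, let

$$T:=\sup\{m\mid\{z_1,\dots,z_m\}\in\mathcal P\}.$$

The *median* $m^*$ of $T$ is the least integer with $\mathrm P[T\le m^*]\ge1/2$.

**Theorem 3.1.** *Let $\mu$ be $\kappa$-regular and $\mathcal P$ be a hereditary invariant property with $d\le m^*<\infty$. Set $\Lambda:=\ln(em^*/d)$. Then for all $0<\varepsilon\le1$,*

$$\mathrm P\big[\,|T-m^*|>\varepsilon m^*\big]\le C\exp\Big(-c\max\Big\{\frac{\varepsilon^2d}{\Lambda^2},\ \varepsilon\sqrt{\frac d\Lambda}\Big\}\Big).\tag{2}$$

The first term in the maximum gives Gaussian tails. The second shows that the window has relative width $O(\sqrt{\Lambda/d})$, so the threshold is sharp whenever $m^*=e^{o(d)}$. By invariance, (2) also holds for the image of $\mu$ under any invertible linear map. Thus Gaussian points may have any nonsingular covariance.

The scale in (2) cannot be improved when $m^*=O(d)$. For a signum perceptron without bias and unbiased labels, Cover's formula says that $T$ is distributed as the number of tosses of a fair coin needed to get $d$ heads. So $(T-2d)/\sqrt{2d}$ is asymptotically standard normal. The condition $m^*=e^{o(d)}$ for sharpness cannot be relaxed either.

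**Proposition 3.2.** *For standard Gaussian points and every $d$, there are a hereditary invariant property and an integer $m\le12^d$ such that $\mathrm P[T<m]\ge c$ and $\mathrm P[T\ge2m]\ge1/2$, where $c>0$ is an absolute constant.*

## 4. Approximation by deep perceptron networks

### 4.1. Probabilistic bounds

Fix $\iota\in\{1,2\}$. Let $T_r$ be the threshold $T$ of the property $\|f-\mathcal M\|_\iota\le r$, and let $m_r^*$ be its median. We call $m_0^*$ the *capacity* of $\mathcal M$. Proposition 2.1 gives $T_r\ge d$ almost surely, so Theorem 3.1 directly yields the following result.

**Theorem 4.1.** *Let $\mu$ be $\kappa$-regular, $\mathcal M$ admissible, $r\ge0$, $m_r^*<\infty$, and $0<\varepsilon\le1$. Let $\beta$ be the right-hand side of (2) for $m^*=m_r^*$. Then*

*(i) for $m\le(1-\varepsilon)m_r^*$, $\ \mathrm P\big[\|f-\mathcal M\|_\iota\le r\big]\ge1-\beta$;*

*(ii) for $m>(1+\varepsilon)m_r^*$, $\ \mathrm P\big[\|f-\mathcal M\|_\iota>r\big]\ge1-\beta$.*

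The depth, the activation functions, and the number of parameters enter $\beta$ only through $\ln(em_r^*/d)$. The probability is taken over both the domain and the classifier. By Markov's inequality, for all domains outside a set of probability $\sqrt\beta$, the conclusions hold with probability at least $1-\sqrt\beta$ over the classifier alone.

The Gaussian tails also determine the position of a random classifier in the Hamming cube relative to the set of computable functions.

**Theorem 4.2.** *Let $\mu$ be $\kappa$-regular and $\mathcal M$ be an admissible set of $\{-1,1\}$-valued functions with finite capacity $m^*=m_0^*$. Let $\Lambda=\ln(em^*/d)$, $0<\varepsilon<1$, and let $k\in\{1,\dots,m^*\}$ satisfy*

$$k\ln(em^*/k)\le c\,\varepsilon^2d/\Lambda^2.\tag{3}$$

*Then each of the following holds with probability at least $1-C\exp(-c\varepsilon^2d/\Lambda^2)$:*

*(i) for $m\le(1-\varepsilon)m^*$, every classifier on $X_m$ that differs from $f$ in at most $k$ points is computed by some $h\in\mathcal M$;*

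*(ii) for $m\ge(1+\varepsilon)m^*$, every $h\in\mathcal M$ differs from $f$ in more than $k$ points of $X_m$.*

### 4.2. Consequences for some types of activation functions

For the usual activation functions, the capacity is finite and $\Lambda$ can be bounded in terms of the number of units.

**Corollary 4.3.** *Let $\mu$ be $\kappa$-regular. Let $\mathcal M$ be the set of input–output functions of a network with dense input, $n$ units, and a signum output, and assume that $\mathcal M$ contains a nonconstant function. Set $\Lambda=\ln(em_0^*/d)$.*

*(i) If the hidden activations are piecewise polynomials with at most $p+1$ pieces and degrees at most $\delta$, then $\Lambda\le C'\ln(2n)$, where $C'$ depends only on $\kappa,p,\delta$. Moreover, for some $c'>0$ depending only on $\kappa,p,\delta,n$,*

$$\mathrm P\big[\,|T_0-m_0^*|>\lambda\sqrt d\,\big]\le Ce^{-c'\lambda^2},\qquad0\le\lambda\le\sqrt d.\tag{4}$$

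*(ii) If the hidden activations are logistic sigmoids, then $\Lambda\le C\ln(2nd)$.*

**Table 1.** Upper bounds on the relative width of the window, up to constant factors.

| Hidden units | Relative width |
|---|---|
| A fixed number of Heaviside, ramp, ReLU, or RePU units | $1/\sqrt d$ |
| $n$ such units, at any depth | $\sqrt{\ln(2n)/d}$ |
| $n$ logistic sigmoids, at any depth | $\sqrt{\ln(2nd)/d}$ |
| Arbitrary units, finite capacity | $\sqrt{\ln(em_0^*/d)/d}$ |

### 4.3. Consequences for choice of network architectures

Consider a fixed number of piecewise polynomial units and let $d\to\infty$. Then $\Lambda$ is bounded, and (3) allows $k$ to be a fixed fraction of $m_0^*$, depending on $\varepsilon$. By Theorem 4.2(ii), tolerating $o(d)$ misclassified points increases the capacity only by a factor $1+o(1)$. Thus a method that locates the onset of a positive fraction of errors also locates the threshold for exact classification. By Theorem 4.2(i), an architecture that is sufficient with a fixed relative reserve remains sufficient when an adversary changes a small fixed fraction of the labels.

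The thresholds also persist under weak dependence among points and labels.

**Corollary 4.4.** *In Theorem 4.1, let the data set instead have an arbitrary distribution $Q$ on $Z^m$, with relative entropy $\mathcal I$ with respect to $\mu^m$. Keep the median $m_r^*$ defined by $\mu$, and set $\Lambda=\ln(em_r^*/d)$. Then (i) and (ii) hold with $\beta=C(1+\mathcal I)\Lambda^2/(\varepsilon^2d)$.*

## 5. Methods and proofs

The proof of Theorem 3.1 smooths the indicator of $\mathcal P$ by adding random points and expands the result by degrees. Treating low and high degrees separately goes back to Kahn, Kalai, and Linial (1988), and logarithmic Sobolev inequalities were applied to thresholds by Rossignol (2006). The new step is the control of low degrees by linear invariance in Lemma 5.3 and Proposition 5.4.

The bound (2) is trivial for bounded $d$. So in Sections 5.1–5.3 we assume that $d$ exceeds a suitable constant depending on $\kappa$.

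### 5.1. Functional inequalities for regular distributions

We use the following standard facts (Bakry, Gentil, & Ledoux, 2014, Chapter 5). Each $\nu_j$, and each product of such measures, satisfies the logarithmic Sobolev inequality $\operatorname{Ent}\xi^2\le2\kappa E|\nabla\xi|^2$. Consequently $\operatorname{Var}\xi\le\kappa E|\nabla\xi|^2$, and every $1$-Lipschitz $\xi$ satisfies $\mathrm P[|\xi-E\xi|>\lambda]\le2e^{-\lambda^2/(2\kappa)}$. In particular,

$$\int e^{2|\theta|}\,d\nu_j\le C.\tag{5}$$

The same inequality implies $\|\xi-E\xi\|_{L^q}\le C\sqrt q\,\|\nabla\xi\|_{L^q}$ for $q\ge2$ (Aida & Stroock, 1994). Integration by parts and the variance bound give, under $\nu_j$,

$$E\big[\nabla V_j\,(x-Ex)^\top\big]=I,\qquad E\big[\nabla V_j\nabla V_j^\top\big]=E\nabla^2V_j\preceq\kappa I,\qquad E[xx^\top]\preceq CI.\tag{6}$$

Gradients of functions on $Z$ are taken in $x$. Let $\varrho$ be the density of $\mu$, and define the matrix

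$$S(z):=I+\nabla\ln\varrho(z)\,x^\top.$$

Let $\sigma_k(z_1,\dots,z_k)$ be the least singular value of the $d\times k$ matrix $\mathbf X$ with columns $x_1,\dots,x_k$.

**Lemma 5.1.** *Let $\mu$ be $\kappa$-regular.*

*(i) If $w\ge0$, $\int e^wd\mu\le3$, and $\psi$ is bounded and Lipschitz in $x$, then $\int w\psi^2d\mu\le C\int(\psi^2+|\nabla\psi|^2)\,d\mu$.*

*(ii) If $\|A\|_F=1$, then $\int e^{c|\langle S,A\rangle|}d\mu\le C$.*

*(iii) There is $b=b(\kappa)\in(0,1)$ such that $\mu^k[\sigma_k\le2b\sqrt d]\le e^{-bd}$ for $1\le k\le bd$.*

**Proof.** (i) Fix $j$ and $y$. By the Cauchy–Schwarz inequality and (5),

$$\Big(\int e^{w(\cdot,y)/2}d\nu_j\Big)^2\le\int e^{w(\cdot,y)}\pi_y\,d\nu_j\int\pi_y^{-1}d\nu_j\le C.$$

For $\xi=\psi(\cdot,y)\sqrt{\pi_y}$, the variational formula for entropy therefore gives

$$\tfrac12\int w(\cdot,y)\xi^2d\nu_j\le\operatorname{Ent}_{\nu_j}\xi^2+C\int\xi^2d\nu_j.$$

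Apply the logarithmic Sobolev inequality with $|\nabla\xi|\le\sqrt{\pi_y}(|\nabla\psi|+\kappa|\psi|)$. Multiplying by $\alpha_j$ and summing over $j,y$ proves (i).

(ii) The matrix $S$ is the conditional expectation, given $z$, of the corresponding matrices of the mixture components. By Jensen's inequality it suffices to treat one component $e^{-V}$. Then $|\langle S,A\rangle|\le|\xi|+\kappa|Ax|$, where $\xi=\operatorname{tr}A-\nabla V\cdot Ax$. We have $E\xi=0$ and $|\nabla\xi|\le\kappa|Ax|+|A^\top\nabla V|$.

The functions $|Ax|$ and $|A^\top\nabla V|$ are $\kappa$-Lipschitz, and their second moments are at most $C$ by (6). Hence their $L^q$-norms are at most $C\sqrt q$. Thus $\|\langle S,A\rangle\|_{L^q}\le Cq$ for all $q\ge2$, which implies (ii).

(iii) Condition on the components from which the columns are drawn. By (6) and the Cauchy–Schwarz inequality, the covariance of each column has trace at least $d/\kappa$. So for $k\le d$ and a unit vector $\zeta\in\mathbb R^k$, we have $d/\kappa\le E|\mathbf X\zeta|^2\le Cd$. The function $|\mathbf X\zeta|$ is $1$-Lipschitz. Hence it lies in some interval $[c_1\sqrt d,C_1\sqrt d]$ with probability at least $1-2e^{-cd}$.

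Take a $c_1/(4C_1)$-net of the unit sphere with at most $C^k$ elements. If these bounds hold on the net, then $\mathbf X$ has operator norm at most $2C_1\sqrt d$, and $\sigma_k\ge c_1\sqrt d/2$. A union bound proves (iii) for small $b$. □

### 5.2. Poisson chaos and an energy inequality

Let $\Pi_t$ be a data set consisting of a Poisson number, with mean $t$, of independent samples from $\mu$. For a bounded function $\Phi$ of data sets, set $D_z\Phi(\omega):=\Phi(\omega+z)-\Phi(\omega)$. For a fixed $t$, the *kernels* of $\Phi$ are the symmetric functions

$$\Phi_{(k)}(z_1,\dots,z_k):=E\,D_{z_1}\cdots D_{z_k}\Phi(\Pi_t).$$

Below, $\|\cdot\|$ is the $L^2$-norm with respect to the appropriate power of $\mu$. Inside expectations, functions of data sets are evaluated at $\Pi_t$.

**Theorem 5.2.** *(i) [Last and Penrose (2011)] We have $\Phi(\Pi_t)=\sum_{k\ge0}I_k(\Phi_{(k)})/k!$ in $L^2$. The multiple Wiener–Itô integrals $I_k$ of different orders are orthogonal, and $EI_k(\xi)^2=k!\,t^k\|\xi\|^2$ for symmetric $\xi$. In particular,*

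$$E\Phi^2=\sum_{k\ge0}\frac{t^k}{k!}\|\Phi_{(k)}\|^2,\qquad tE\int(D_z\Phi)^2d\mu=\sum_{k\ge1}\frac{t^k}{(k-1)!}\|\Phi_{(k)}\|^2\ge\operatorname{Var}\Phi.\tag{7}$$

*(ii) [Wu (2000)] For a bounded function $Y$ of data sets with $\inf Y>0$, and $Y_z:=Y+D_zY$,*

$$\operatorname{Ent}Y\le tE\int\big(Y_z\ln(Y_z/Y)-Y_z+Y\big)\,d\mu(z).$$

Taylor's formula gives $2\rho^2\ln\rho-\rho^2+1\le2(\rho-1)^2(1+\max\{0,\ln\rho\})$ for $\rho>0$. So for bounded $\Phi$ with $\inf\Phi>0$, part (ii) implies

$$\operatorname{Ent}\Phi^2\le2tE\int(D_z\Phi)^2\Big(1+\ln\Big(1+\frac{|D_z\Phi|}{\Phi}\Big)\Big)d\mu(z).\tag{8}$$

From now on, $F$ is the indicator of either $\mathcal P$ or its complement. So $F$ is invariant and monotone. Define

$$F_s(\omega):=EF(\omega+\Pi_s)=e^{-s}\sum_{l\ge0}\frac{s^l}{l!}\int F(\omega+z_1+\dots+z_l)\prod_{i=1}^l\varrho(z_i)\,dz_i.\tag{9}$$

Then $EF_s(\omega+\Pi_t)=F_{s+t}(\omega)$, and differentiation of (9) gives

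$$\partial_sF_s(\omega)=\int D_zF_s(\omega)\,d\mu(z)=E\Big[F(\omega+\Pi_s)\Big(\frac{\operatorname{card}\Pi_s}{s}-1\Big)\Big].\tag{10}$$

No continuity of $F$ is assumed. The next lemma shows that invariance nevertheless makes the kernels of low degree differentiable.

**Lemma 5.3.** *Let $s>0$, $1\le k\le d$, and $\xi(z_1,\dots,z_k):=D_{z_1}\cdots D_{z_k}F_s(\emptyset)$. On the set where $x_1,\dots,x_k$ are linearly independent, $\xi$ is continuously differentiable and*

$$\sum_{i=1}^k(\nabla_{x_i}\xi)\,x_i^\top=s\int S(z)\,D_zD_{z_1}\cdots D_{z_k}F_s(\emptyset)\,d\mu(z).\tag{11}$$

**Proof.** By invariance, $F_s(g\omega)=EF(\omega+g^{-1}\Pi_s)$. This is the series (9) with $\varrho$ replaced by $\varrho_g(z):=|\det g|\varrho(gz)$.

The derivative of $\varrho_g$ in the direction $Ag$ is $|\det g|\,(\langle S,A\rangle\varrho)(gz)$. By Lemma 5.1(ii), $\langle S,A\rangle\varrho\in L^1$. Linear changes of variables act continuously on $L^1$, so $g\mapsto\varrho_g$ is a continuously differentiable map into $L^1$. As $\int\varrho_g=1$, we also get $\int S\,d\mu=0$.

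The $l$th integral in (9) is an $l$-linear form on $L^1$ of norm at most one, so the series can be differentiated term by term. Hence $g\mapsto F_s(g\omega)$ is continuously differentiable, and its derivative at $I$ in the direction $A$ is

$$s\int\langle S(z),A\rangle F_s(\omega+z)\,d\mu(z)=s\int\langle S(z),A\rangle D_zF_s(\omega)\,d\mu(z).$$

The value $\xi(gz_1,\dots,gz_k)$ is a signed sum of $F_s(g\omega)$ over $\omega\subseteq\{z_1,\dots,z_k\}$. Every matrix $\mathbf X'$ near $\mathbf X$ equals $g\mathbf X$ for $g=I+(\mathbf X'-\mathbf X)(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top$. So $\xi$ is continuously differentiable. The chain rule shows that both sides of (11) have the same inner product with every $A$. □

Fix $m\ge d$, $\Lambda=\ln(em/d)$, $t\in[m/2,2m]$, $0<\tau\le1/2$, and an interval $J\subseteq[\tau m,m]$ of length $|J|>0$. Define

$$H:=\frac1{|J|}\int_JF_s\,ds,\qquad\varphi(\omega,z):=D_zH(\omega),\qquad a(\omega):=\int|\varphi(\omega,z)|\,d\mu(z),$$

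$$\mathcal E:=tE\|\varphi\|^2,\qquad B:=m^2Ea^2.$$

All the differences $D_zF_s$ have the same sign. So by (10), if $J=[s_0,s_1]$, then

$$a=|F_{s_1}-F_{s_0}|/|J|.\tag{12}$$

The following proposition bounds the energy $\mathcal E$, an $L^2$-quantity, in terms of the $L^1$-norm $a$.

**Proposition 5.4.** *With $\eta:=\tau^{-1}\exp(-c\tau d/\Lambda)$,*

$$\mathcal E\le C\big(\Lambda B/d+\eta\big).\tag{13}$$

*Moreover, let $\ell\ge1$, and let $w(\omega,z)\in[0,\ell]$ satisfy $\int e^{w(\omega,z)}d\mu(z)\le3$ for every $\omega$. Then*

$$tE\int(1+w)\varphi^2d\mu\le C\big(\Lambda^2B/d+\ell\eta\big).\tag{14}$$

**Proof.** *Step 1: gradients of the kernels.* Define the bounded matrix-valued function

$$M(\omega):=\frac1{|J|}\int_J(t+s)\int S(z)D_zF_s(\omega)\,d\mu(z)\,ds.$$

The kernel $H_{(k)}$ is the average over $s\in J$ of $D_{z_1}\cdots D_{z_k}F_{t+s}(\emptyset)$. So Lemma 5.3 gives $\sum_i(\nabla_{x_i}H_{(k)})x_i^\top=M_{(k)}$ for $k\le d$. The left-hand side has Frobenius norm at least $\sigma_k|\nabla H_{(k)}|$, where $\nabla$ is the gradient in all $k$ points. Applying (7) to each entry of $M$, we obtain

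$$\sum_{k=1}^d\frac{t^k}{k!}\big\|\sigma_k\nabla H_{(k)}\big\|^2\le E\|M\|_F^2.\tag{15}$$

Let $\|A\|_F=1$. By Lemma 5.1(ii), for $C$ large enough the positive part of $|\langle S,A\rangle|-C\Lambda$ has squared $L^2$-norm at most $e^{-\Lambda}\le d/m$. As $D_zF_s$ has a constant sign,

$$|\langle M,A\rangle|\le3m\int|\langle S,A\rangle|\,|\varphi|\,d\mu\le3m\Big(C\Lambda a+\sqrt{d/m}\,\|\varphi\|\Big).$$

Taking the supremum over $A$ for each $\omega$ gives

$$E\|M\|_F^2\le C(\Lambda^2B+d\,\mathcal E).\tag{16}$$

*Step 2: truncation.* Let $k_0:=\lfloor c_0d/\Lambda\rfloor$ for a small constant $c_0\le b$. Set $\chi_k:=\min\{1,\max\{0,\sigma_k-b\sqrt d\}\}$. This function is symmetric and $1$-Lipschitz. Since $d$ is large, it equals one outside $\mathcal B_k:=\{\sigma_k\le2b\sqrt d\}$. Define

$$\psi(\Pi_t,z):=\sum_{k=1}^{k_0}\frac1{(k-1)!}I_{k-1}\big((\chi_kH_{(k)})(z,\cdot)\big).$$

The expansion of $\varphi$ is the same sum over all $k\ge1$, without the factors $\chi_k$.

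The functions $\chi_kH_{(k)}$ are bounded and Lipschitz by Step 1. A multiple integral of a bounded function is a finite linear combination of its integrals against finite measures determined by $\Pi_t$. Hence $\psi(\Pi_t,\cdot)$ is bounded and Lipschitz, and its gradient can be taken inside the integrals.

Using $|H_{(k)}|\le2^k$ and Lemma 5.1(iii), we get, when $k_0\ge1$,

$$\sum_{k=1}^{k_0}\frac{t^k}{(k-1)!}\int_{\mathcal B_k}H_{(k)}^2\,d\mu^k\le k_0\Big(\frac{8em}{k_0}\Big)^{k_0}e^{-bd}\le e^{-bd/2}.\tag{17}$$

The last inequality holds for small $c_0$, because $k_0\ln(8em/k_0)\le c_0d\,(2+\ln(8/c_0))$. When $k_0=0$, the sum is empty.

For $k>k_0$ and $s\in J$,

$$k\Big(\frac t{t+s}\Big)^k\le ke^{-\tau k/4}\le\frac8\tau\,e^{-\tau c_0d/(8\Lambda)}.$$

The first identity in (7), applied to $F$ at intensity $t+s$, has sum at most one. By Jensen's inequality for the average over $J$, the last expression therefore also bounds $\sum_{k>k_0}t^k\|H_{(k)}\|^2/(k-1)!$. Together with (17), this yields

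$$tE\|\varphi-\psi\|^2\le C\eta,\qquad tE\|\psi\|^2\le\mathcal E.\tag{18}$$

By the symmetry of the kernels and (15)–(17),

$$tE\|\nabla\psi\|^2=\sum_{k=1}^{k_0}\frac{t^k}{k!}\|\nabla(\chi_kH_{(k)})\|^2\le\frac{2E\|M\|_F^2}{b^2d}+2e^{-bd/2}\le C\Big(\frac{\Lambda^2B}d+\mathcal E+\eta\Big).\tag{19}$$

*Step 3: absorption.* For $w$ as in the statement, $w\varphi^2\le2\ell(\varphi-\psi)^2+2w\psi^2$. By Lemma 5.1(i), (18), and (19), there is $C_2=C_2(\kappa)$ such that

$$tE\int w\varphi^2d\mu\le C_2\big(\Lambda^2B/d+\mathcal E+\ell\eta\big).\tag{20}$$

Choose $\ell=\Lambda+2C_2$. Let $w=\ell$ where $|\varphi|>e^\ell a$, and $w=0$ elsewhere. Markov's inequality gives $\int e^wd\mu\le2$. The integral of $\varphi^2$ over the set where $w=0$ is at most $e^\ell a^2$. Thus

$$\mathcal E\le te^\ell Ea^2+\frac{C_2}\ell\Big(\frac{\Lambda^2B}d+\mathcal E+\ell\eta\Big)\le\frac{CB}d+\frac{C_2\Lambda B}d+\frac{\mathcal E}2+C_2\eta.$$

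Since $\mathcal E\le t<\infty$, this proves (13). Substituting (13) into (20) proves (14). □

### 5.3. Entropy method and proof of Theorem 3.1

Set $m=m^*$, $N_1=d/\Lambda$, and $N_2=d/\Lambda^2$. Let $v(t):=\mathrm P[\Pi_t\in\mathcal P]$ and $u:=1-v$. An integer $k$ is a median of the Poisson distribution with mean $k$, so

$$\mathrm P[T\ge k]\le2v(k),\qquad\mathrm P[T<k]\le2u(k).\tag{21}$$

In particular, $v(m)\ge1/4$ and $u(m+1)\ge1/4$.

*Step 1: exponential tails.* Let $\tau=K/\sqrt{N_1}$ for a large constant $K\ge1$. We may assume that $\tau\le1/4$, as otherwise (22) below is trivial. Apply Proposition 5.4 to the indicator $F$ of $\mathcal P$ and $J=[\tau m,2\tau m]$. With $t':=t+2\tau m$, (12) gives $B\le\tau^{-2}(v(t)-v(t'))$. Also $\eta\le Ce^{-c\sqrt{N_1}}$.

The function $H$ vanishes outside $\mathcal P$, so $EH^2\ge(EH)^2/v(t)$. Moreover, $EH\ge v(t')$. By (7) and (13),

$$\frac{v(t')^2u(t)}{v(t)}\le\operatorname{Var}H\le\frac C{K^2}\big(v(t)-v(t')\big)+C\eta.$$

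For $K$ large enough, this implies

$$v(t')\le\tfrac12v(t)+C\sqrt\eta\quad\text{if }m+1\le t\le2m,$$

$$u(t)\le\tfrac12u(t')+C\eta\quad\text{if }m/2\le t<t'\le m.$$

Iterating these inequalities gives, for $0<\varepsilon\le1/2$,

$$v((1+\varepsilon)m)+u((1-\varepsilon)m)\le Ce^{-c\varepsilon\sqrt{N_1}}.\tag{22}$$

*Step 2: a small probability cannot change slowly.* Let $F$ be the indicator of $\mathcal P$ or of its complement, and set $q(s):=EF(\Pi_s)$. We claim that there are constants $K,R_0\ge1$ with the following property. If $R\ge R_0$, $\tau=K\sqrt{R/N_2}$, and $[t,t+2\tau m]\subseteq[m/2,3m/2]$, then it is impossible that

$$e^{-5R/4}\le q\le e^{-R}\quad\text{on }[t,t+2\tau m].\tag{23}$$

Suppose that (23) holds. Note that $\tau\le1/2$, $R\le N_2\le d$, and $\tau m\ge\sqrt{Rd}\ge R$.

On $[\tau m,2\tau m]$, the function $s\mapsto EF_s(\Pi_t)^2$ is monotone and takes values in $[e^{-5R/2},1]$. Divide this interval into $\lceil R\rceil$ equal parts. On one of them, which we take as $J$, the function changes by a factor of at most $e^{5/2}$. The corresponding $H$ lies pointwise between the functions $F_s$ at the two ends of $J$. So (12) gives

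$$\frac{\Lambda^2B}d\le\frac{e^{5/2}\lceil R\rceil^2}{\tau^2N_2}\,EH^2\le\frac{CR}{K^2}\,EH^2.\tag{24}$$

By (23), $e^{-5R/4}\le EH\le e^{-R}$. If $F$ is increasing, then $H\ge F$, and so $EH^2\ge q(t)$. If $F$ is decreasing, then $H$ vanishes where $F$ does, and so $EH^2\ge(EH)^2/q(t)$. In both cases, $EH^2\ge e^{-3R/2}$.

Set $\Phi:=H+e^{-R}$. Jensen's inequality, for the probability with density $\Phi^2/E\Phi^2$, gives

$$\operatorname{Ent}\Phi^2\ge E\Phi^2\,\ln\frac{E\Phi^2}{(E\Phi)^2}\ge\Big(\frac R2-\ln4\Big)E\Phi^2.\tag{25}$$

To bound the entropy from above, let $Y$ be Poisson with mean $s\ge1$. Then $|Y/s-1|\le2+e^{Y-3s}$ and $Ee^{Y-3s}\le e^{-s}$. Thus (10) gives $|\partial_sF_s|\le2F_s+e^{-s}$. Averaging over $J$, where $s\ge R$, we get $a\le2\Phi$. Hence $w:=\ln(1+|\varphi|/\Phi)$ satisfies $\int e^wd\mu\le3$ and $0\le w\le2R$.

For $K$ large enough,

$$\eta\le\sqrt{N_2}\,e^{-cK\sqrt{RN_2}}\le e^{-2R}\le e^{-R/2}E\Phi^2.$$

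So (8), (14), and (24) imply

$$\operatorname{Ent}\Phi^2\le CR\big(K^{-2}+e^{-R/2}\big)E\Phi^2,$$

where $C$ does not depend on $K$ or $R$. For large $K$ and $R_0$, this contradicts (25), and the claim follows.

*Step 3: Gaussian tails.* Take $q=v$ to the right of $m$ and $q=u$ to the left of $m$. In both cases, $q$ is nonincreasing in the distance from $m$. We consider only distances of at most $m/2$.

By (22), $q\le e^{-R_0}$ at distance $Cm/\sqrt{N_2}$. By Step 2, a bound $q\le e^{-R}$ improves to $q\le e^{-5R/4}$ after a further distance $2Km\sqrt{R/N_2}$. The successive distances form a geometric progression. Hence, for every $R\ge R_0$, we have $q\le e^{-R}$ at distance $Cm\sqrt{R/N_2}$. It follows that for $0<\varepsilon\le1/2$,

$$v((1+\varepsilon)m)+u((1-\varepsilon)m)\le Ce^{-c\varepsilon^2N_2}.\tag{26}$$

If $\varepsilon m<2$, then (2) is trivial, because $m\ge d$. Otherwise, (21) bounds the left-hand side of (2) by $2v((1+\varepsilon/2)m)+2u((1-\varepsilon/2)m)$. Now (22) and (26) prove the theorem. □

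**Remark 5.5.** Suppose that the coordinates are split into a fixed number of equal blocks, and $\mathcal P$ is invariant only under block-diagonal matrices. This is the case for tree-like networks. Replace $\sigma_k$ by the minimum of the least singular values of the row blocks of $\mathbf X$. The proof of Lemma 5.1(iii) applies to each block. Where this minimum is positive, Lemma 5.3 holds for the diagonal blocks of (11), which suffices for (15) with $k\le k_0$. So Theorem 3.1 remains valid, with constants that also depend on the number of blocks.

### 5.4. Convex hulls and proof of Proposition 3.2

For points $x_1,\dots,x_m$, let

$$\rho_m:=\min_i\ \inf\big\{\lambda\ge0\ \big|\ x_i\in\lambda\operatorname{conv}\{\pm x_j\mid j\ne i\}\big\},$$

with $\inf\emptyset=\infty$. For each $\gamma>0$, the property $\rho_m\ge\gamma$ is hereditary and invariant. For Gaussian points and $0<\lambda<1$,

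$$\mathrm P[\rho_m\le\lambda\gamma]\ge\lambda^d\,\mathrm P[\rho_m\le\gamma].\tag{27}$$

To see this, split the event on the right according to the first minimizing index $i$, and multiply $x_i$ by $\lambda$. The index $i$ becomes the only minimizer, so the images of the parts are disjoint. The map has Jacobian $\lambda^d$ and does not decrease the Gaussian density.

Let $\gamma_m$ be a median of $\rho_m$, where $6^d\le m\le12^d$. We have $\rho_m\ge\min_i|x_i|/\max_i|x_i|$. Gaussian norm estimates and a union bound therefore give $\gamma_m\ge c_3$ for an absolute constant $c_3\in(0,1)$.

We also have $\gamma_m\le2$. Let $\mathcal K=\operatorname{conv}\{\pm x_i\}$. Take a maximal subset of the points that is $1/2$-separated in the norm with unit ball $\mathcal K$, and let $\mathcal K'$ be its symmetric convex hull. By comparison of volumes, the subset has at most $5^d$ elements, so it omits some $x_i$. From $\mathcal K\subseteq\mathcal K'+\mathcal K/2$ we get $x_i\in\mathcal K\subseteq2\mathcal K'$.

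Consequently, $\gamma_{2m}\ge(c_3/2)^{1/d}\gamma_m$ for some $m=6^d2^j$ with $0\le j<d$. Take the property defined by $\gamma=\gamma_{2m}$. It holds for $2m$ points with probability at least $1/2$. By (27), applied at $\gamma_m$ with $\lambda=(c_3/4)^{1/d}$, it fails for $m$ points with probability at least $c_3/8$. □

### 5.5. Growth functions and proofs of the results of Section 4

**Proof of Theorem 4.2.** Set $G:=\varepsilon^2d/\Lambda^2$, and let $c_4$ be the constant $c$ from (2).

(i) Reverse the labels on a fixed set of at most $k$ indices. The resulting data set has density $\prod e^{-y_i\theta(x_i)}$ with respect to $\mu^m$, the product being over these indices. By the Cauchy–Schwarz inequality, (5), and (2), it fails to be computable with probability at most $C^{k+1}e^{-c_4G/2}$. There are at most $(em^*/k)^k$ such sets of indices. If the constant in (3) is small enough, a union bound proves (i).

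(ii) It suffices to treat $m=\lceil(1+\varepsilon)m^*\rceil\le2m^*$. By (3), $k<\varepsilon m^*/2$. If some $h$ makes at most $k$ errors, then some $m-k$ of the points are classified exactly. By (2), this has probability at most

$$\binom mk\,\mathrm P[T_0\ge m-k]\le C\Big(\frac{2em^*}k\Big)^ke^{-c_4G/4}.$$

Again, (3) with a small constant completes the proof. □

**Proof of Corollary 4.3.** The set $\mathcal M$ is admissible. Let $D$ be its VC-dimension. By (5), $\int\max_y\pi_y\,d\nu\le1-c$. For $m\ge D$, the growth function of $\mathcal M$ is at most $(em/D)^D$ by Sauer's lemma. Conditioning on the domain gives

$$\mathrm P[T_0\ge m]\le(em/D)^D(1-c)^m.$$

Thus $m_0^*\le CD$.

The network has $W\le n(d+n)$ parameters and depth $L\le n$. In case (i), $D=O(WL^2\ln(2n))$, with a constant depending on $p$ and $\delta$ (Bartlett, Harvey, Liaw, & Mehrabian, 2019, Theorem 7). So $m_0^*/d=O(n^5)$, which bounds $\Lambda$. Then (4) follows from (2) with $\varepsilon=\lambda\sqrt d/m_0^*$. In case (ii), the bound on $\Lambda$ follows from $D=O(W^2n^2)$ (Karpinski & Macintyre, 1997). □

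**Proof of Corollary 4.4.** Every event $\mathcal A$ satisfies $Q(\mathcal A)\ln(1/\mu^m(\mathcal A))\le\mathcal I+\ln2$. For the exceptional events of Theorem 4.1, $\ln(1/\mu^m(\mathcal A))\ge c\varepsilon^2d/\Lambda^2-\ln C$. Combining the two inequalities gives the bound. □

## 6. Discussion

For regular data, the almost deterministic behavior of a network near its capacity does not require the network to be small, shallow, or described by a convex problem. It follows from the high dimension of the input and the freedom of the input weights, as long as the capacity is subexponential in the dimension. The architecture determines where the transition occurs, but it affects our bound on the relative width only logarithmically.

Theorem 3.1 is not restricted to networks. For example, it applies to neighborliness of random polytopes. It also applies to fitting a centered ellipsoid through random points, whose threshold was located by de la Cerda, Potechin, Tulsiani, and Xu (2026) and Koehler and Sohn (2026).

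Our results do not give the value of the capacity, nor do they show that $m_0^*/d$ converges for a fixed architecture. The bound on the window is attained when $m^*$ is of order $d$ and, for general invariant properties, when $m^*$ is exponential in $d$. We do not know whether the logarithmic factors are needed between these extremes, and particular networks may have narrower windows. The method does not cover binary or norm-constrained input weights, convolutional first layers, or points on a regular grid. The first two break linear invariance, and the last has no smooth density.
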